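# Post hoc generalization does not survive a second run

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm generalizes post hoc if its output does not help anyone find a bounded statistic whose sample and population means differ. This property is known to fail when $O(\log n)$ algorithms are run side by side on $n$ examples. For two algorithms, failure was known only for a computational relaxation, under cryptographic assumptions. We construct a single order-invariant algorithm that generalizes post hoc at the optimal rate, for every distribution and confidence level, while two independent runs of it allow almost maximal overfitting. We also show that composition can fail when one of the two algorithms is the standard differentially private histogram. In contrast, composition with sample compression schemes is possible.

**Index terms:** adaptive data analysis, generalization, composition, limited independence

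## I. Introduction

A dataset is rarely analyzed only once, and later questions are usually chosen in view of earlier answers. To reason about such reuse, Cummings et al. [1] introduced robust, or *post hoc*, generalization. It follows from differential privacy [2], from short description length [3], and from sample compression [1]. Each of these sufficient conditions has a composition theorem, and it is natural to ask whether post hoc generalization has one of its own.

The strongest negative result is due to Nissim et al. [4]. They construct $O(\log n)$ algorithms, each with error $O(\sqrt{\log(n/\delta)/n^{0.999}})$ at confidence $1-\delta$, whose joint output permits error $1.999$. They reduce the number of algorithms to two only against polynomial-time analysts, assuming pseudorandom generators. Rogers et al. [5] give a two-step failure in a different setting, where the second algorithm receives the output of the first.

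Two possibilities remain open after these works. First, any fixed number of separately run algorithms with vanishing error might still have vanishing joint error. Second, the constructions of [4] use the *order* of the examples as an encryption key. Shuffling the data independently before each analysis costs nothing and destroys such keys, so a composition theorem might hold for order-invariant algorithms. We rule out both possibilities.

Our starting point is a construction of Harutyunyan, Ver Steeg, and Galstyan [6], devised to show a limitation of sample-wise information bounds. They plant the training set as one block of a random partition of the input space. Under the uniform distribution, this partition is independent of each example although it carries much information about the whole set. They also show that the second moment of the generalization gap is controlled by information about pairs of examples.

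Their algorithm does not generalize post hoc, because a parity query on the blocks overfits. We plant the training set in one of *many* partitions, selected by a parity of the data. The output is then almost independent of any $\Omega(n)$ examples up to a fixed fraction of the sample, and this controls linearly many moments.

### A. Learning setting

Let $P$ be a distribution on a finite set $\mathcal Z$, and let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $P$. For $I\subseteq[n]$ write $Z_I=(Z_i)_{i\in I}$. An algorithm is a probability kernel $Q_{W|S}$. It is *symmetric* if permuting the examples does not change the law of $W$. Logarithms are natural.

*a) Post hoc generalization.* An *analyst* maps $W$ to a query $q:\mathcal Z\to[-1,1]$. It may be randomized and computationally unbounded, and it may know $P$. Its gap is
$$\Delta=q(S)-q(P),\qquad q(S)=\frac1n\sum_{i=1}^n q(Z_i),\qquad q(P)=\mathbb E_{Z\sim P}\,q(Z).$$
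The algorithm is *$(\varepsilon,\delta)$-post hoc generalizing* if $\Pr(|\Delta|>\varepsilon)\le\delta$ for every $P$ and every analyst [1], [4]. Note that $|\Delta|\le 2$ always.

*b) The optimal rate.* For a query fixed in advance, Hoeffding's inequality gives $\Pr(|\Delta|>\varepsilon)\le2e^{-n\varepsilon^2/2}$. We call an algorithm *$r$-safe* if, for every $P$, every analyst, and every $\varepsilon>0$,
$$\Pr(|\Delta|>\varepsilon)\le 10\exp\left(-\min\{n\varepsilon^2/2,\ r/8\}\right).\tag{1}$$
Such an algorithm has error $\sqrt{2\log(10/\delta)/n}$ for all $\delta\ge10e^{-r/8}$. If $r\ge cn$, it has error $O_c(\sqrt{\log(10/\delta)/n})$ for *all* $\delta\in(0,1)$, since for smaller $\delta$ this bound exceeds $2$.

*c) Composition.* To compose algorithms, we run them on the same $S$ with independent coins and release all outputs. They do not communicate or share randomness.

### B. Our contributions

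In Sec. III we construct, for each $t\ge2$, a symmetric algorithm such that $t-1$ runs are jointly $\Omega(n)$-safe, while $t$ runs allow a gap arbitrarily close to $2$. In Sec. IV we realize every monotone pattern of failure, and show that composition also fails with pure differential privacy. In Sec. V we prove a composition theorem for short messages and compression schemes. Its tolerance for message length is optimal up to a logarithmic factor.

## II. Two useful lemmas

The first lemma extends the second-moment expansion of [6] to higher moments, in the manner of tail bounds under limited independence [7].

**Lemma 1.** *Fix $P$ and an even $r\in[2,n]$. Suppose there is a distribution $\pi$ such that, for all $|I|=r$ and all values $z$ of $Z_I$,*
$$\chi^2\left(P_{W|Z_I=z}\,\|\,\pi\right)\le\left(\frac{r}{e^2n}\right)^{r}.$$
*Then every analyst satisfies $\Pr(|\Delta|>\varepsilon)\le8\exp(-\min\{n\varepsilon^2/2,r/8\})$ for all $\varepsilon>0$.*

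*Proof.* By monotonicity in $\varepsilon$, we may assume $n\varepsilon^2\le r/4$. Fix the analyst's coins, and let $q_w$ be its query on output $w$. Put $f_w=q_w-q_w(P)$ and
$$T=\sum_i f_W(Z_i)=n\Delta,\qquad T'=\sum_i f_{W'}(Z_i),$$
where $W'\sim\pi$ is independent of $S$.

Let $\eta=(r/(e^2n))^{r/2}$. For $j\le r$, the power $T^j$ is a sum of $n^j$ products. Each product involves at most $r$ examples and is bounded by $2^j$. Condition on $r$ examples that include these. By Cauchy–Schwarz, replacing $W$ with $W'$ changes the expectation of the product by at most $2^j\eta$. Hence
$$\mathbb E\,T^j\le\mathbb E\,T'^j+\eta(2n)^j.$$

Let $\varphi(x)=\sum_{j\le r,\ j\text{ even}}x^j/j!$. Since $2n\varepsilon\le\sqrt{nr}$, we have $\varphi(2n\varepsilon)\le(n/r)^{r/2}e^r=1/\eta$. Hoeffding's lemma, applied given $W'$, now gives
$$\mathbb E\,\varphi(\varepsilon T)\le\mathbb E\cosh(\varepsilon T')+1\le2e^{n\varepsilon^2/2}.$$

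For $0\le x\le r/4$, Markov's inequality for a Poisson variable gives $\sum_{j>r}x^j/j!\le e^x/4$. Thus $\varphi(x)\ge\cosh x-e^x/4\ge e^x/4$. As $\varphi$ is even and increasing on $[0,\infty)$,
$$\Pr(|T|>n\varepsilon)\le\frac{\mathbb E\,\varphi(\varepsilon T)}{\varphi(n\varepsilon^2)}\le8e^{-n\varepsilon^2/2}.\qquad\square$$

Next we describe the planting. Let $\mathcal Y$ be a finite set of *keys* and let $K\ge2$. A *$K$-coloring* is a random map
$$g:\mathcal Y\times\mathcal Z\to\{0,\dots,K-1\}$$
whose values at any $2n$ or fewer distinct points are independent and uniform. It specifies one partition of $\mathcal Z$ for each key. To *plant $S$ under the key $y$* is to draw $g$ conditioned on $g(y,Z_i)=0$ for all $i$.

Fix a key function $J=J(S)\in\mathcal Y$, another statistic $U=U(S)$, and a deterministic test that rejects every sample with duplicates. The associated *planting algorithm* outputs $\bot$ if the test rejects. Otherwise it outputs $(U,G)$, where $G$ is obtained by planting $S$ under $J$.

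**Lemma 2.** *Let $n\ge 2$, let $r$ be even with $4\log n\le r\le n/4$, and let*
$$k\ge r\left(4K^2+2\log(n/r)\right).\tag{2}$$
*Suppose that every $P$ satisfies at least one of the following.*

*(i) The test accepts with probability at most $e^{-r/8}$.*

*(ii) There is a distribution $\nu$ such that, for all $|I|\le3n/4$, all values $z$ of $Z_I$, and all $u,y$,*
$$\Pr(U=u\mid Z_I=z)\le(1+2^{-k})\nu(u),\qquad\Pr(U=u,J=y\mid Z_I=z)\le2^{1-k}\nu(u).\tag{3}$$

*Then the planting algorithm is $r$-safe.*

*Proof.* Fix $P$ and an analyst. The analyst's response to $\bot$ does not depend on $S$, so rejection contributes at most $2e^{-n\varepsilon^2/2}$ to (1). It remains to show that
$$\Pr(\text{accept},\ |\Delta|>\varepsilon)\le8\exp(-\min\{n\varepsilon^2/2,r/8\}).\tag{4}$$
This is immediate in case (i), so assume (ii). For $x\in\mathcal Z$ put
$$\lambda_x=nP(x),\qquad p_x=\min\{1,\lambda_x\},\qquad\rho=\sum_xp_x^2.$$

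**The case $\rho>r$.** We use $n!\le e\sqrt n\,(n/e)^n$ and $\lambda-\log(1+\lambda)\ge\min\{1,\lambda\}^2/4$. The probability that $S$ has no duplicates is
$$\frac{n!}{n^n}\sum_{|D|=n}\prod_{x\in D}\lambda_x\le e\sqrt n\prod_x(1+\lambda_x)e^{-\lambda_x}\le e\sqrt n\,e^{-\rho/4}.$$
Since $\sqrt n\le e^{r/8}$, this is at most $e\cdot e^{-r/8}$, which proves (4).

**The case $\rho\le r$.** We apply Lemma 1 to the algorithm that always outputs $(U,G)$. It agrees with the planting algorithm on acceptance, so (4) will follow.

Fix $I$ with $|I|=r$, and a value $z$ of $Z_I$. Let $S,S'$ be independent samples conditioned to equal $z$ on $I$, with statistics $(U,J)$ and $(U',J')$. In cardinalities and intersections, a sample stands for its set of distinct values.

Let $\gamma$ be the law of the unconditioned coloring. Given $S$, the density of $G$ with respect to $\gamma$ is
$$\Lambda_S(g)=K^{|S|}\,\mathbf 1\{g(J,x)=0\text{ for all }x\in S\}.$$
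By $2n$-wise independence, $\mathbb E_\gamma[\Lambda_S\Lambda_{S'}]$ equals $1$ if $J\ne J'$, and equals $K^{|S\cap S'|}$ if $J=J'$. Take $\pi=\nu\otimes\gamma$. The usual second-moment formula for a mixture [8] gives
$$1+\chi^2\left(P_{U,G|Z_I=z}\,\|\,\pi\right)=\mathbb E\left[\frac{\mathbf 1\{U=U'\}}{\nu(U)}\,\mathbb E_\gamma[\Lambda_S\Lambda_{S'}]\right].$$
By the first inequality of (3),
$$\chi^2\le2^{-k}+\mathbb E\left[\frac{\mathbf 1\{U=U',J=J'\}}{\nu(U)}K^{|S\cap S'|}\right].\tag{5}$$

Split $[n]\setminus I$ into two parts $H_1,H_2$, each of size at most $n/2$. Let $A$ be the set of values of $S$ outside $I$, and let $B_h$ be the set of values of $S'$ on $H_h$. Then
$$K^{|S\cap S'|}\le K^{r+|A\cap B_1|+|A\cap B_2|}\le\tfrac12K^r\left(K^{2|A\cap B_1|}+K^{2|A\cap B_2|}\right).$$
For the term with $B_h$, condition on $S$ and on the coordinates of $S'$ in $I\cup H_h$. There are at most $3n/4$ such coordinates. So the second inequality of (3) bounds the conditional mean of the fraction in (5) by $2^{1-k}$.

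For any $D\subseteq\mathcal Z$, both $\Pr(D\subseteq A)$ and $\Pr(D\subseteq B_h)$ are at most $\prod_{x\in D}p_x$. To see this, discard the points with $p_x=1$ and take a union bound over the positions of the others. Therefore
$$\mathbb E\,K^{2|A\cap B_h|}=\sum_D(K^2-1)^{|D|}\Pr(D\subseteq A)\Pr(D\subseteq B_h)\le\prod_x(1+K^2p_x^2)\le e^{K^2r}.$$

Substituting into (5) gives
$$\chi^2\le2^{-k}+2^{1-k}K^re^{K^2r}\le3\cdot2^{-k}e^{2K^2r}.$$
As $K\ge2$, condition (2) implies $k\log2\ge r(2K^2+3+\log(n/r))$. Thus $\chi^2\le3e^{-3r}(r/n)^r\le(r/(e^2n))^r$, and Lemma 1 applies. $\square$

## III. A counterexample

**Theorem 1.** *For every integer $t\ge2$ and every $\beta\in(0,1)$, there are $c,C,n_0>0$ with the following property. For all $n\ge n_0$ and all even $r\in[4\log n,cn]$, there is a symmetric algorithm on $\mathcal Z=\{0,1\}^{\lceil3\log_2n\rceil}$ such that*

*(a) the composition of $t-1$ independent runs is $r$-safe;*

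*(b) under the uniform distribution, an analyst who sees one run and the value of a fixed statistic $J(S)$, of at most $Cr\log(n/r)$ bits, achieves $\Delta\ge2-\beta$ with probability at least $1-1/n$;*

*(c) under the uniform distribution, an analyst who sees only $t$ independent runs achieves $\Delta\ge2-\beta$ with probability at least $1-2/n$.*

Take $t=2$ and $r=\Theta(n)$. One run then has error $O(\sqrt{\log(10/\delta)/n})$ for every $\delta$, the same order as an algorithm that releases nothing. Two runs allow nearly the largest possible error. Hence no composition theorem can preserve vanishing error, even for two copies of one symmetric algorithm. The case of larger $t$ shows that checking all pairs, or all groups of a fixed size, does not help.

The idea is that the coloring contains an overfitting query, namely the indicator of the planted block, but hides it among exponentially many decoys. Each run also releases one secret share of the key that identifies this query. Because the runs have no common coins, both the key and the randomness of the secret sharing must come from the unordered sample. We obtain them as parities. These parities are predictable under some distributions, so the algorithm first tests the sample and outputs nothing if it looks unsuitable.

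*Proof of Theorem 1.* Let $K_0$ be the least power of two with $K_0\ge4/\beta$. Set
$$K=K_0^{t-1},\qquad k=\left\lceil r\left(4K^2+2\log(n/r)\right)\right\rceil.$$
Choose $c\le1/4$ small enough and $n_0$ large enough that $tk\le n/4096$. This is possible because $x\log(1/x)\to0$ as $x\to0$. Also $k\le Cr\log(n/r)$ for a suitable $C$.

Let $m$ be the largest power of two with $m\le n/64$, so that $tk\le m/32$. Divide $\mathcal Z$ into $m$ equal bins according to the leading bits. Let $n_j$ be the number of examples in bin $j$.

Fix vectors $v_1,\dots,v_m\in\mathbb F_2^{tk}$ forming a small-bias set [9]:
$$\left|\frac1m\sum_{j=1}^m(-1)^{\langle a,v_j\rangle}\right|\le\frac14\qquad\text{for all }a\ne0.\tag{6}$$
Random vectors violate (6) with probability at most $2^{tk}\cdot2e^{-m/32}\le2(2/e)^{m/32}$, so such vectors exist for large $n$. Write $v(x)=v_j$ when $x$ lies in bin $j$, and define
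$$X=\bigoplus_{i=1}^nv(Z_i).$$
Read $X$ as the $t$ coefficients of a polynomial $f_X$ of degree less than $t$ over $\mathbb F_{2^k}$. Put $J=f_X(0)$.

One run of the algorithm proceeds as follows.

1. If $S$ has duplicates, or if $\sum_j|n_j/n-1/m|>1/4$, output $\bot$.
2. Draw a uniform nonzero $\xi\in\mathbb F_{2^k}$.
3. Draw a $K_0$-coloring $G$ with $S$ planted under $J$.
4. Output $(\xi,f_X(\xi),G)$.

The algorithm is symmetric, and $(\xi,f_X(\xi))$ is a Shamir share [10] of $J$.

**(a).** The evaluation points $\xi_1,\dots,\xi_{t-1}$ are independent of $S$, so we may fix them. Let $U=(f_X(\xi_1),\dots,f_X(\xi_{t-1}))$. The $t-1$ planted colorings together form one planted $K$-coloring, whose colors are tuples. The joint output is therefore that of a planting algorithm, and we check the hypothesis of Lemma 2.

Fix $P$ and write $\mu_a=\mathbb E_{Z\sim P}(-1)^{\langle a,v(Z)\rangle}$.

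Suppose first that $|\mu_a|>3/4$ for some $a\ne0$. If the test accepts, then by (6) the empirical mean of this character has absolute value at most $1/2$. By Hoeffding's inequality, this has probability at most $e^{-n/32}\le e^{-r/8}$. So (i) holds.

Otherwise $|\mu_a|\le3/4$ for all $a\ne0$. Given $Z_I=z$ with $|I|\le3n/4$, at least $n/4$ independent examples remain. Fourier inversion gives, for every $x\in\mathbb F_2^{tk}$,
$$\Pr(X=x\mid Z_I=z)\le2^{-tk}\left(1+2^{tk}(3/4)^{n/4}\right)\le2^{-tk}(1+2^{-k}).\tag{7}$$
The last step uses $(3/4)^{n/4}\le2^{-n/10}$ and $tk+k\le n/10$.

Let $\nu$ be the law of $U$ when $X$ is uniform. For uniform $X$, the key $J$ is uniform and independent of $U$, because $U$ consists of evaluations at no more than $t-1$ nonzero points. Summing (7) over the relevant values of $x$ yields both inequalities of (3). So (ii) holds, and Lemma 2 proves (a).

**(b).** Let $P$ be uniform and let $N=|\mathcal Z|\ge n^3$. Duplicates occur with probability at most $1/(2n)$. The quantity $\sum_j|n_j/n-1/m|$ has mean at most $\sqrt{m/n}\le1/8$, and it changes by at most $2/n$ when one example is replaced. By McDiarmid's inequality, it exceeds $1/4$ with probability at most $e^{-n/128}$.

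Suppose the test accepts. The analyst forms $B=\{x:G(J,x)=0\}$ and the query $q=2\cdot\mathbf 1_B-1$. Since $S\subseteq B$, we have $\Delta=2-2P(B)$.

Given $S$, the colors $G(J,x)$ for $x\notin S$ are uniform and pairwise independent. So $|B\setminus S|$ has mean at most $N/K_0$ and variance at most $N/4$. By Chebyshev's inequality, except with probability $n^2/(4N)\le1/(4n)$,
$$P(B)\le\frac1{K_0}+\frac1n+\frac nN\le\frac\beta2\tag{8}$$
for large $n$. The failure probabilities sum to at most $1/n$.

**(c).** The $t$ evaluation points are distinct except with probability $t^2/(2^k-1)$, which is at most $1/n$ for large $n$. When they are distinct and the test accepts, the analyst interpolates $f_X$, obtains $J$, and proceeds as in (b). $\square$

**Remark 1.** Given the vectors $v_j$, the algorithm and the analyst run in polynomial time. Identify $\mathcal Y\times\mathcal Z$ with a field of characteristic two. Let the color of a point be the first $\log_2K_0$ bits of the value there of a random polynomial of degree less than $2n$, as in [11]. To plant $S$, choose uniform values of color zero at the $n$ points $(J,Z_i)$, choose uniform values at $n$ further points, and interpolate.

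## IV. Implications for other guarantees

If a group of algorithms allows overfitting, so does every larger group. This turns out to be the only constraint on which groups do.

**Corollary 1.** *Let $\beta\in(0,1)$, and let $\mathcal A$ be an upward-closed family of nonempty subsets of $[\ell]$. For all large $n$ there are $\ell$ symmetric algorithms such that the composition of those indexed by $T$*

- *is $\Omega(n)$-safe if $T\notin\mathcal A$;*
- *allows $\Delta\ge2-\beta$ with probability at least $1-1/n$, under the uniform distribution, if $T\in\mathcal A$.*

*Proof.* Repeat the construction with $K=K_0^\ell$ and with $X$ of length $Lk$, where $L=1+\ell2^\ell$. Choose $r=\Theta(n)$ small enough that $Lk\le n/4096$. The first $k$ bits of $X$ form $J$.

Use the remaining bits for the standard secret sharing scheme for $\mathcal A$ [12]. For each $T\in\mathcal A$, take $|T|-1$ unused blocks of $X$, append the string that makes their XOR equal to $J$, and give one of these strings to each member of $T$. Each algorithm applies the test, then releases its strings and its own planted coloring.

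For uniform $X$, the strings of a group outside $\mathcal A$ are independent of $J$. Such a group has at most $K$ color tuples, so the proof of (a) applies with $Lk$ in place of $tk$. A group in $\mathcal A$ recovers $J$, so the proof of (b) applies. $\square$

So far, all the algorithms were designed to fit together. One might still hope that post hoc generalization composes with a standard private mechanism. Consider the *Laplace histogram*, which releases each bin count $n_j$ plus independent Laplace noise of scale $2/\alpha$. It satisfies pure $\alpha$-differential privacy [13].

**Theorem 2.** *Fix $\beta\in(0,1)$, and let $\mathcal Z$ be as in Theorem 1. For all large $n$ there are $m=\Theta(\log^3n)$ and a symmetric $(\log^2n)$-safe algorithm with the following property. Under the uniform distribution, its composition with the Laplace histogram on $m$ equal bins, at privacy level $\alpha=(\log n)^5/\sqrt n$, allows $\Delta\ge2-\beta$ with probability $1-o(1)$.*

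The first algorithm has the optimal rate down to $\delta=n^{-\Omega(\log n)}$, and the second has a privacy parameter close to $n^{-1/2}$.

*Proof.* Let $r$ be the least even integer with $r\ge\log^2n$, and let $m$ be the least power of two with $m\ge3r\log n$. Put $K=K_0$ and $w=\lfloor\sqrt{n/m}/16\rfloor$. For large $n$, condition (2) holds with $k=m$.

We round the counts with random offsets, as is done for reproducible statistical queries [14]. The algorithm draws and publishes independent uniform $o_1,\dots,o_m\in\{0,\dots,w-1\}$, and sets
$$J=\left(\lfloor(n_j+o_j)/w\rfloor\right)_{j\in[m]}.$$
Its test accepts if $S$ has no duplicates and $n_j\ge n/(2m)$ for every $j$. On acceptance it releases a coloring with $S$ planted under $J$. We fix the offsets and apply Lemma 2 with $U$ constant.

If some bin has $P$-mass below $1/(4m)$, Chernoff's bound shows that the test accepts with probability at most $e^{-n/(12m)}\le e^{-r/8}$. So (i) holds.

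Otherwise, condition on $Z_I=z$ with $|I|\le3n/4$. The bin counts of the remaining $n'\ge n/4$ examples are multinomial, with means $\lambda_j\ge n/(16m)$. Their law is that of independent Poisson variables with these means, conditioned on having sum $n'$. The conditioning event has probability at least $1/(e\sqrt n)$, and every point probability of a Poisson variable with mean $\lambda$ is at most $\lambda^{-1/2}$. Each value of $J$ corresponds to at most $w^m$ count vectors. Hence
$$\Pr(J=y\mid Z_I=z)\le e\sqrt n\left(4w\sqrt{m/n}\right)^m\le e\sqrt n\,4^{-m}\le2^{-m}.$$
So (ii) holds, and the algorithm is $r$-safe.

Now let $P$ be uniform. The test rejects with probability at most $1/(2n)+me^{-n/(8m)}=o(1)$. The analyst rounds each noisy count to the nearest integer $\tilde n_j$ and computes $\lfloor(\tilde n_j+o_j)/w\rfloor$. The offsets are independent of the true and noisy counts, so the result differs from $J$ with probability at most
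$$\sum_{j=1}^m\frac{\mathbb E|\tilde n_j-n_j|}{w}\le\frac{m(2/\alpha+1/2)}{w}=O\left(\frac{m^{3/2}}{\alpha\sqrt n}\right)=o(1).$$
With $J$ in hand, the analyst overfits as in (8). $\square$

**Remark 2.** Without symmetry, a two-algorithm failure already follows from a variation on the ordering keys of [4]. Take $|\mathcal Z|=\lceil n^{3/2}\rceil$ and $F=\lceil0.9n\rceil!$. There are $\exp((1/2+o(1))n\log n)$ multisets of size $n$, so for large $n$ they can be numbered by residues modulo $F$.

Suppose $D\ge0.9n$ values occur exactly once in $S$. Let $R$ be the index of their relative order among the $D!$ possibilities, reduced modulo $F$. One algorithm releases $R$, and the other releases $R$ plus the number of the multiset, modulo $F$. If $D<0.9n$, each releases a fresh uniform residue.

Since $F$ divides $D!$, each output is independent of the multiset, and Hoeffding's bound holds unchanged. Under the uniform distribution $\mathbb E[n-D]\le\sqrt n$, so the two outputs reveal the whole multiset with probability $1-o(1)$. Independent shuffling defeats this example, but it has no effect on Theorems 1 and 2.

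## V. The case of short outputs

In the construction of [6], the output together with a single example determines the entire training set. Our keys instead depend on many examples. The next theorem explains why: an algorithm that generalizes post hoc with small $\delta$ remains safe when a few examples are disclosed, however they are selected.

**Theorem 3.** *Let $Q_{W|S}$ be $(\varepsilon,\delta)$-post hoc generalizing. Suppose a second procedure sees both $S$ and $W$, and releases a string of $b$ bits and a list of $s<n$ examples with distinct indices. Then the joint release is post hoc generalizing with parameters*
$$\left(\varepsilon+\frac{2s}{n},\ \ 2^b(en^2)^s\,\delta\right).$$

The union bounds over strings and indices are standard [3], [15]. The additional step is to move the disclosed examples into the population.

*Proof.* Fix $P$ and the analyst's coins. Write $q_{w,u,z}$ for the query chosen on output $w$, string $u$, and list $z$. For a string $u$ and a tuple $I=(i_1,\dots,i_s)$ of distinct indices, let $E_{u,I}$ be the event
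$$\left|q_{W,u,Z_I}(S)-q_{W,u,Z_I}(P)\right|>\varepsilon+2s/n.$$
There are at most $2^bn^s$ such events, and any failure lies in one of them. It therefore suffices to show that $\Pr(E_{u,I}\mid Z_I=z)\le(en)^s\delta$ for every value $z=(z_1,\dots,z_s)$.

Let $P'$ be the mixture that gives weight $1-s/n$ to $P$ and weight $1/n$ to the point mass at each $z_j$. Draw a sample from $P'$ by first choosing a component for each position. Let $F$ be the event that position $i_j$ chooses the $j$-th point mass for every $j$, and that all other positions choose $P$. Then
$$\Pr(F)=n^{-s}(1-s/n)^{n-s}\ge(en)^{-s}.$$

Given $F$, the pair $(S,W)$ has the same law as it has under $P$ given $Z_I=z$. Moreover, $|q(P')-q(P)|\le2s/n$ for every query $q$. Apply the guarantee of $Q_{W|S}$ to the distribution $P'$ and the analyst $w\mapsto q_{w,u,z}$. This gives
$$\delta\ge\Pr(F)\,\Pr(E_{u,I}\mid Z_I=z).\qquad\square$$

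Combining Theorem 3 with (1), an $r$-safe algorithm followed by such a release has error
$$O\left(\sqrt{\frac{b+s\log n+\log(10/\delta)}{n}}\right)$$
at confidence $1-\delta$, provided the numerator is at most a small constant times $r$. So every $r$-safe algorithm tolerates $\Omega(r)$ additional bits. By Theorem 1(b), some $r$-safe algorithm is completely broken by $O(r\log(n/r))$ bits. We have not closed this logarithmic gap.

## VI. Conclusion

Post hoc generalization alone does not justify running two analyses on the same data. This remains true for symmetric algorithms with optimal rates, and when one of the analyses is differentially private. What does survive is composition with releases that are short compared with $\log(1/\delta)$.

Our planting algorithms are artificial, and the constant $c$ in Theorem 1 deteriorates rapidly as $t$ grows. It would be interesting to find natural classes of algorithms, beyond those covered by privacy and compression, for which post hoc generalization does compose.
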